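# Optimal False-Negative Rates for Random Jukes–Cantor Trees at and beyond the Critical Edge Length

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huson, Nettles, and Warnow proved that the Disk-Covering Method recovers almost all Jukes–Cantor trees from sequences of polylogarithmic length, and they asked for bounds on the false negatives of fast-converging methods. We determine the best possible false-negative rate, up to constants in the exponents, for a uniformly random binary tree on $n$ leaves. The edge lengths are the least favorable ones in a fixed interval $[f,g]$, where $f>0$ and $g\ge g^*=\frac38\ln2$. Given $L\ln n$ sites with $L$ large, the optimal rate is $\exp(-\Theta(L^{1/\gamma}))$ if $g>g^*$, where $\gamma=2(g/g^*-1)$, and it is $\exp(-\exp(\Theta(L)))$ if $g=g^*$. These laws hold up to the order of length at which the whole tree is recovered. For $g=g^*$ that order is $\log n\log\log n$. The upper bounds are attained by a polynomial time method that is given $f$ and $g$. The lower bounds apply to every method, and use a recent computer-assisted nonreconstruction theorem.

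**Key words:** phylogenetic trees, Jukes–Cantor, sequence length, false negatives, random trees, Kesten–Stigum bound.

## 1. INTRODUCTION

In the standard model of molecular evolution, each site of a DNA sequence changes at random along the edges of a binary tree, and only the sequences at the leaves are observed. A reconstruction method must estimate the unrooted topology from these sequences. Since sites are scarce, two questions are asked of any method: how many sites does it need to recover the whole tree, and how many edges does it miss when it has fewer?

Erdős *et al.* (1999a,b) and Huson *et al.* (1999) addressed the first question for edge lengths in a fixed interval $[f,g]$. The main theorem of Huson *et al.* says that DCM–Buneman succeeds on every Jukes–Cantor tree from polynomially many sites, and on almost every tree from polylogarithmically many. Later work showed that $O(\log n)$ sites suffice for all trees when $g$ is below the Kesten–Stigum value $g^*=\frac38\ln 2$ (Mossel, 2004; Daskalakis *et al.*, 2011a; Mihaescu *et al.*, 2013). For $g\ge g^*$, the bounds for almost all trees come from estimating individual distances across the deepest edge. Random trees have depth at least $\log_2\log n-O(1)$, so bounds obtained in this way are no better than $(\log n)^{1+2g/g^*}$. Huson *et al.* left the second question open for fast-converging methods.

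This paper answers the second question for uniformly random trees and all $g\ge g^*$, with matching upper and lower bounds. The polylogarithmic guarantee thus becomes the last point of an accuracy curve that begins at logarithmic length. At that point the earlier bound improves by a factor of $\log^2 n$ when $g>g^*$. When $g=g^*$ it improves from $\log^3n$ to $\log n\log\log n$.

The critical case depends on a special feature of four states. There an average of the leaves at depth $h$ retains information of order $1/h$ about their ancestor, whereas a nonlinear estimate retains order $1/\sqrt h$. Our method covers the tree with small nonlinear estimators. It lists all that pass a consistency test, and we show that the list has polynomial size.

Section 2 gives definitions and states the main theorem. Section 3 describes the method and proves the upper bounds. Section 4 proves the lower bounds. Section 5 discusses related work and open problems.

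## 2. BASICS

### 2.1. The model

**Definition 1.** *A **Jukes–Cantor tree** is an unrooted binary tree $T$ on leaves $1,\dots,n$, with a length $\lambda_e>0$ on each edge. To generate a site, give any one vertex a uniformly random state among four. Moving across an edge $e$, copy the state with probability $\theta_e=e^{-4\lambda_e/3}$, and otherwise draw it afresh. The data are the leaf states at $k$ independent sites.*

Throughout, $0<f\le\lambda_e\le g$ and $g\ge g^*$. We put
$$\theta=e^{-4g/3},\qquad \omega=e^{-4f/3},\qquad \gamma=2(g/g^*-1).$$
Thus $\theta\le\theta_e\le\omega<1$ and $2\theta^2=2^{-\gamma/2}$. We write $\theta_{yz}$ for the product of the $\theta_e$ on the path from $y$ to $z$. The letters $c,C$ denote positive constants that depend only on $f$ and $g$, and $n$ is assumed large.

A **clade** is a component of $T-e$. It is rooted at its own endpoint of $e$ and **attached** at the other endpoint. A clade $A$ is either a leaf or has two child clades, and $|A|$ is its number of leaves.

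### 2.2. Topological accuracy

**Definition 2.** *A **false negative** (FN) is an internal edge of $T$ whose bipartition of the leaves is absent from the inferred tree. The **FN rate** is the number of false negatives divided by $n-3$.*

Our method returns a binary tree, so it has equally many false positives and false negatives. Define
$$\Phi(L)=L^{1/\gamma}\ \text{ if } g>g^*,\qquad \Phi(L)=e^{L}\ \text{ if } g=g^*.$$

**Theorem 1.** *Fix $0<f\le g$ with $g\ge g^*$. Let $T$ be uniform among binary trees on $n$ labeled leaves, and let $k=L\ln n$ with $L\ge1$.*

1. *There is a polynomial time method, given $f$ and $g$, with the following guarantee. For any choice of lengths in $[f,g]$, which may depend on $T$, its expected FN rate is at most*
$$C\exp\big(-c\min\{\Phi(cL),\ln n\}\big).$$
*If $\Phi(cL)\ge C\ln n$, it returns $T$ with probability $1-O(1/n)$.*
2. *Suppose that all lengths equal $g$ and that $\Phi(CL)\le c\ln n$. Then, with probability $1-o(1)$, any given method has FN rate at least $\exp(-C\Phi(CL))$.*

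**Corollary 1.** *The sequence length needed to recover almost all trees, for all edge lengths in $[f,g]$, is $\Theta(\log n\log\log n)$ if $g=g^*$, and $\Theta((\log n)^{2g/g^*-1})$ if $g>g^*$.*

### 2.3. Posterior vectors

Identify the states with $\mathbb Z_2\times\mathbb Z_2$. Let $\chi=(\chi_1,\chi_2,\chi_3)$ be its nontrivial $\pm1$-valued characters, and let $\mathbb T$ be the tetrahedron spanned by the four values of $\chi$.

An observation of a uniform state $S$ has **posterior vector** $a=\mathbb E[\chi(S)\mid\text{observation}]\in\mathbb T$. The likelihood of the observation given $S$, relative to its marginal law, is $1+a\cdot\chi(S)$. Viewing the observation from across an edge $e$ multiplies $a$ by $\theta_e$.

A permutation of the states permutes the coordinates of $a$ and changes an even number of signs. We call $a$ **symmetric** if its law is invariant under these maps. Put
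$$I(a)=\mathbb E|a|^2,\qquad J(a)=|\mathbb E\,a_1a_2a_3|+\mathbb E|a|^4 .$$
Since $|a_i|\le1$, we have $J\le4I$.

**Lemma 1.** *Let $a,b\in\omega\mathbb T$ be the symmetric posterior vectors of two observations that are independent given $S$. Let $p$ be the posterior vector of the pair. There is a constant $C_1$ such that*
$$|I(p)-I(a)-I(b)|\le C_1\big(J(a)I(b)+I(a)J(b)\big),$$
$$J(p)\le J(a)+J(b)+C_1I(a)I(b).$$

**Proof.** Let $(a\circ b)_1=a_2b_3+a_3b_2$, and cyclically. Then
$$(1+a\cdot\chi)(1+b\cdot\chi)=1+a\cdot b+(a+b+a\circ b)\cdot\chi .$$
So the pair has density $1+a\cdot b\ge1-\omega^2$ relative to the product of its marginals, and $p=(a+b+a\circ b)/(1+a\cdot b)$. Below, expectations over $a$ and $b$ use the product law. For a homogeneous polynomial $F$ of degree $d\ge2$,
$$\mathbb EF(p)=\mathbb EF(a)+\mathbb EF(b)+\mathbb E\Delta(a,b),$$
where
$$\Delta(a,b)=\frac{F(a+b+a\circ b)}{(1+a\cdot b)^{d-1}}-F(a)-F(b).$$
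The function $\Delta$ is smooth on $\omega\mathbb T\times\omega\mathbb T$ and vanishes when $a=0$ or $b=0$.

By symmetry, the only nonconstant monomials of degree at most three that can have nonzero mean are the $a_i^2$ and $a_1a_2a_3$. Taylor's theorem therefore gives, for smooth $\psi$,
$$\mathbb E\psi(a)=\psi(0)+\tfrac16I(a)\nabla^2\psi(0)+O(\|\psi\|_{C^4}J(a)).\tag{1}$$
Take $\psi(a)=\mathbb E_b\Delta(a,b)$. Every $a$-derivative of $\Delta$ vanishes at $b=0$. Applying (1) in the variable $b$ gives $\|\psi\|_{C^4}=O(I(b))$ and $\nabla^2\psi(0)=\frac16I(b)\nabla_a^2\nabla_b^2\Delta(0,0)+O(J(b))$. Hence
$$\mathbb E\Delta=\mathbb E\Delta_{2,2}+O\big(J(a)I(b)+I(a)J(b)\big),$$
where $\Delta_{2,2}$ is the Taylor term of bidegree $(2,2)$.

In particular $\mathbb E\Delta=O(I(a)I(b))$. Taking $F=a_1a_2a_3$ and $F=|a|^4$ proves the second inequality. For $F=|a|^2$ we have $\Delta_{2,2}=|a\circ b|^2-2(a\cdot b)^2$, whose mean is $(\frac23-\frac23)I(a)I(b)=0$. This proves the first. ∎

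This cancellation is special to four states. It appears in the moment expansion of Sly (2011).

## 3. A METHOD WITH OPTIMAL ACCURACY

The method has two phases and an integer parameter $m$. Phase I lists estimators of ancestral states, called *probes*, that use at most $m$ leaves. Phase II extracts quartets from the list and assembles a tree.

### 3.1. Probes

Let $\ell(s)=1+\ln s$. The information we require of a probe of size $s$ is
$$\varphi(s)=\begin{cases}c_0\,s^{-\gamma/2}\big(1+1/\ell(s)\big),&g>g^*,\\ c_0\,\ell(s)^{-1/2},&g=g^*.\end{cases}$$
This function is convex and decreasing. There are a constant $c_1>0$ and an integer $\beta\ge1$, independent of $c_0$, such that
$$2\theta^2\varphi(s/2)\ge\varphi(s)\Big[1+c_1\big(\varphi(s)^2/c_0^2+\ell(s)^{-2}\big)\Big]\quad(s\ge2),\tag{2}$$
$$\theta^2\varphi(s)\ge3\varphi\big((2s)^\beta\big)\quad(s\ge1).\tag{3}$$
For (2), note that $2\theta^2\varphi(s/2)/\varphi(s)-1$ is at least $\ln2/(2\ell(s)^2)$ when $g>g^*$, and at least $\ln 2/(2\ell(s))$ when $g=g^*$. Inequality (3) holds for every large $\beta$.

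Let $\delta_s=c_2/\ell(s)^2$. The small constants $c_0,c_2$ are fixed in Lemma 2. Let $\mathcal G_s$ be the set of vectors in $\mathbb R^3$ whose coordinates lie in
$$\{0\}\cup\{\pm(1+\delta_s)^{-i}:\ i\ge0,\ (1+\delta_s)^{-i}\ge\delta_s\varphi(s)\}.$$
Then $|\mathcal G_s|\le C\ell(s)^9$. A state $S$ acts on $\mathcal G_s$ by multiplying coordinate $i$ by $\chi_i(S)$. A **table** is a map $\mathcal G_{s'}\to\mathcal G_s$ or $\mathcal G_{s'}\times\mathcal G_{s''}\to\mathcal G_s$ that commutes with this action.

**Definition 3.** *A **probe** of size $s$ computes, at each site, a message in $\mathcal G_s$. It takes one of three forms.*

1. *A leaf is a probe of size $1$. Its message is $\chi$ of its state.*
2. *A table applied to a probe of size $s'$ is a probe of size $s=(2s')^\beta$.*
3. *A table applied to probes $P',P''$ on disjoint sets of leaves, of sizes $s'\le s''$, is a probe of size $s=s'+s''$, provided that $s\le(2s')^\beta$. The pair $(P',P'')$ is a **fork** of size $s$.*

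*The forks of a probe $P$ are all those used in its construction. Its **support** is the set of leaves it uses. Its **hull** $[P]$ is the subtree of $T$ spanned by its support.*

Let $Z_P\in[-1,1]$ be the first coordinate of the message, and put $\rho(P,Q)=\mathbb EZ_PZ_Q$. Write $S_z$ for the state at a vertex $z$. Since tables commute with the action,
$$\mathbb E[Z_P\mid S_z]=\mu_P(z)\chi_1(S_z)$$
for some $\mu_P(z)\in[-1,1]$, and $\mathbb E[Z_P^2\mid S_z]$ is constant. The Markov property gives two further facts. If $y$ is on the path from $z$ to $[P]$, then
$$\mu_P(z)=\theta_{zy}\,\mu_P(y).\tag{4}$$
If $[P]$ and $[Q]$ are disjoint, call the path joining them their **bridge**. For every $z$ on the bridge,
$$\rho(P,Q)=\mu_P(z)\mu_Q(z),\qquad \mathbb EZ_P^2Z_Q^2=\mathbb EZ_P^2\;\mathbb EZ_Q^2.\tag{5}$$

We next single out one probe for each clade. The method does not know these probes, but we will show that it lists them.

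**Definition 4.** *A leaf has $s(A)=1$ and is its own **canonical probe** $P_A$ and its own **representative** $r(A)$. Otherwise let $A$ have children $A_1,A_2$, with $s_i=s(A_i)$ and $s_1\le s_2$. Put*
$$s(A)=\min\{s_1+s_2,\ (2s_1)^\beta\},\qquad r(A)=r(A_1).$$
*The probe $P_A$ has size $s(A)$. It uses $P_{A_1}$ and $P_{A_2}$ if $s(A)=s_1+s_2$, and only $P_{A_1}$ otherwise. Its table computes the posterior vector of the root of $A$ given the incoming messages, and rounds each coordinate toward zero into $\mathcal G_{s(A)}$. Inputs of probability zero are mapped to $0$.*

Rounding commutes with signed permutations. So these maps are tables, and all posterior vectors that arise are symmetric. The leaf $r(A)$ lies in the support of $P_A$.

**Lemma 2.** *For suitable $c_0$ and $c_2$, every clade $A$ with root $z$ satisfies*
$$\mu_{P_A}(z)\ge\varphi(s(A))/4\qquad\text{and}\qquad \mathbb EZ_{P_A}^2\le\mu_{P_A}(z).$$

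**Proof.** Choose $K\ge1$ with $(K+3C_1)\omega\le K$, and require $8K\varphi(1)\le1$. Let $I_A,J_A$ belong to the posterior vector of $S_z$ given the message of $P_A$. Writing $s=s(A)$ and $\varphi=\varphi(s)$, we prove by induction that
$$I_A-K\varphi J_A\ge\varphi.\tag{6}$$
Since $J_A\le4I_A$, this holds whenever $I_A\ge2\varphi$. In particular it holds for a leaf, where $I_A=3$.

Now suppose that $A$ is not a leaf. Let $p$ be the posterior vector before rounding, and let $p'$ be the posterior vector given the rounded message. Then $p'$ is the conditional mean of $p$ on its rounding cell. The cell is a box, so $|p-p'|\le C\delta_s(|p|+\varphi)$, with $C$ absolute. The three polynomials in $I$ and $J$ have gradient $O(|p|)$. Consequently
$$|I_A-I(p)|+|J_A-J(p)|\le C\delta_s\big(I(p)+\varphi\big).\tag{7}$$

If $I(p)\ge3\varphi$ and $c_2$ is small, then (7) gives $I_A\ge2\varphi$, and we are done. This covers the case in which only $P_{A_1}$ is used, because there $I(p)\ge\theta^2\varphi(s_1)\ge3\varphi$ by (6) and (3).

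In the remaining case both children are used and $I(p)<3\varphi$. Let $a,b$ be the posterior vectors of $S_z$ given each child's message separately. By Jensen's inequality $I(a),I(b)<3\varphi$, so Lemma 1 gives
$$I(p)-K\varphi J(p)\ge\sum_{v\in\{a,b\}}\big[I(v)-(K+3C_1)\varphi J(v)\big]-9C_1K\varphi^3 .$$
If $e$ is the edge from $z$ to $A_1$, then $I(a)=\theta_e^2I_{A_1}$ and $J(a)\le\omega\theta_e^2J_{A_1}$. The term for $a$ is therefore at least
$$\theta_e^2\big(I_{A_1}-K\varphi(s_1)J_{A_1}\big)\ge\theta^2\varphi(s_1).$$
The term for $b$ is similar. By convexity and (7),
$$I_A-K\varphi J_A\ge2\theta^2\varphi(s/2)-9C_1K\varphi^3-C\delta_s\varphi.$$
By (2), the right side is at least $\varphi$ once $c_0$ and $c_2$ are small. This proves (6).

Finally, let $Z=Z_{P_A}$, so that $\mu_{P_A}(z)=\mathbb E[Zp_1]$. Rounding is toward zero, so $Zp_1\ge Z^2$. Also $Zp_1\ge(1-\delta_s)p_1^2-2\delta_s\varphi$, and $\mathbb Ep_1^2=I(p)/3\ge I_A/3\ge\varphi/3$. Both assertions follow for small $c_2$. They are trivial for a leaf. ∎

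### 3.2. Phase I: Listing the probes

Put
$$\tau(s)=\theta^2\varphi(s)^2/32,\qquad b(s)=\frac{\ln\tau(s)}{\ln\omega},\qquad R(s)=b(s)(1+2\log_2s).$$
Then $R(s)\le C\ell(s)^2$. Call a probe **local** if each of its forks $(P',P'')$, of size $s$ say, has a leaf of $P'$ within $R(s)$ edges of a leaf of $P''$. Locality depends on $T$ but not on the data.

**Lemma 3.** *There are at most $ne^{C_2m}$ local probes of size at most $m$.*

**Proof.** Let $M(s)$ be the largest number of local probes of size $s$ that contain a given leaf. We show that $\ln M(s)\le C_3(s-\sqrt s)$, which holds for $s=1$.

To specify the last step of a probe, we choose its form, the sizes of its arguments, and a table. For a fork we also choose which argument contains the given leaf, a leaf of that argument, and a leaf of the other argument within $R(s)$ edges of it. These choices number at most $\exp(C\ell(s)^{19})$. They leave each argument constrained to contain a known leaf.

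For a fork, $\sqrt{s'}+\sqrt{s''}-\sqrt s\ge\sqrt{s'}/2$. Since $s\le(2s')^\beta$, we also have $\ell(s)^{19}\le C\sqrt{s'}$. For a single argument, $(s-\sqrt s)-(s'-\sqrt{s'})\ge s/4$. In both cases the induction closes when $C_3$ is large. Summing over leaves and sizes proves the lemma. ∎

Let $\Lambda=4(\ln n+C_2m+1)/k$. For probes $P,Q$, let $\hat\rho$ and $\hat v$ be the averages of $Z_PZ_Q$ and $Z_P^2Z_Q^2$ over the sites. Define
$$\varepsilon=2\sqrt{\hat v\Lambda}+4\Lambda,\qquad \rho^-=\hat\rho-\varepsilon,\qquad\rho^+=|\hat\rho|+\varepsilon .$$

**Lemma 4.** *With probability at least $1-n^{-2}$, all local probes $P,Q$ of size at most $m$ satisfy*
$$|\hat\rho-\rho|\le\varepsilon\le3\sqrt{v\Lambda}+7\Lambda,\qquad\text{where }v=\mathbb EZ_P^2Z_Q^2.$$

**Proof.** We use Bernstein's inequality (Boucheron *et al.*, 2013, Theorem 2.10). If $|W|\le1$ and $\mathbb EW^2\le v$, an average of $k$ independent copies of $W$ misses its mean by more than $\sqrt{2v\Lambda}+\Lambda$ with probability at most $2e^{-k\Lambda}$.

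Apply this to $Z_PZ_Q$ and to its square. The second application gives $v\le2\hat v+4\Lambda$ and $\hat v\le2v+2\Lambda$, and the two stated bounds follow. By Lemma 3, the total failure probability is at most $4n^2e^{2C_2m-k\Lambda}\le n^{-2}$. ∎

Call the event of Lemma 4 $\mathcal E$. Because it covers all local probes at once, the method may use the same sites to select probes and to compare them.

**Definition 5.** *Probes $P,Q$ **pass the test** if their supports are disjoint and*
$$\rho^+(P',Q')\,\rho^+(P'',Q'')<\rho^-(P',P'')\,\rho^-(Q',Q'')$$
*for every fork $(P',P'')$ of $P$ and every fork $(Q',Q'')$ of $Q$. An **$s$-disk** is a pair $(P,Q)$ of listed probes of size at most $s$ that pass the test and have $\rho^-(P,Q)\ge\tau(s)$.*

The support of a disk is the union of the two supports, and it spans the hull of the disk. The forks of the disk are $(P,Q)$ and the forks of $P$ and $Q$. The test thus applies to disks as well.

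Phase I proceeds as follows.

- **Step 1.** List the leaves.
- **Step 2.** For $s=2,\dots,m$, list every probe of size $s$ that applies a table either to one listed probe or to an $s$-disk.
- **Step 3.** Compute all $m$-disks.

If the list ever exceeds $ne^{C_2m}$ probes, the method stops and returns an arbitrary tree.

**Lemma 5.** *On $\mathcal E$, the following hold.*

1. *Listed probes or disks that pass the test have disjoint hulls.*
2. *In an $s$-disk $(P,Q)$, some leaf of $P$ is within $R(s)$ edges of some leaf of $Q$.*
3. *All listed probes are local, so the method does not stop early.*

**Proof.** We use induction on the construction. Thus we may assume that the arguments of all forks under consideration are local and have disjoint hulls.

For (1), take a counterexample $P,Q$ with the smallest total support. Neither support is a single leaf, since a hull contains no leaves outside its support. Let $(P',P'')$ and $(Q',Q'')$ be the topmost forks. By minimality, $[P']$ and $[P'']$ avoid $[Q]$, and $[Q']$ and $[Q'']$ avoid $[P]$. A common vertex $z$ of $[P]$ and $[Q]$ therefore lies on the bridges of both forks. By (5),
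$$\rho(P',P'')\rho(Q',Q'')=\mu_{P'}(z)\mu_{P''}(z)\mu_{Q'}(z)\mu_{Q''}(z).$$

Let $y$ be the last vertex shared by the paths from $z$ to $[P']$ and from $z$ to $[Q']$. The first path avoids $[Q']$ and the second avoids $[P']$, so $y$ is on the bridge between these two hulls. By (4) and (5),
$$|\rho(P',Q')|=|\mu_{P'}(y)\mu_{Q'}(y)|\ge|\mu_{P'}(z)\mu_{Q'}(z)|.$$
The same holds for $P''$ and $Q''$. Hence $|\rho(P',Q')\rho(P'',Q'')|\ge\rho(P',P'')\rho(Q',Q'')$. Since $\rho^->0$ on forks, this contradicts the test.

For (2), if the bridge of the disk has $j$ edges, then $\tau(s)\le\rho(P,Q)\le\omega^j$ by (4) and (5). So $j\le b(s)$. Moreover, each vertex in the hull of a listed probe of size $s$ is within $b(s)\log_2s$ edges of its support. Indeed, such a vertex either lies in the hull of an argument, or lies on the bridge and is within $b(s)$ edges of the hull of an argument of size at most $s/2$. Applying this at both ends of the bridge of the disk proves (2).

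Statement (3) follows from (2) and Lemma 3. ∎

Call a clade **accessible** if $s(A)\le m$.

**Lemma 6.** *There is a constant $C_4$ such that, if $k\ge C_4(\ln n+m)/\varphi(m)^2$, the following hold on $\mathcal E$.*

1. *The canonical probe of every accessible clade is listed.*
2. *If accessible clades $A,A'$ are attached at the same vertex, then $(P_A,P_{A'})$ is an $m$-disk.*
3. *Two such disks, formed from the four clades around an internal edge, pass the test.*

**Proof.** Let $p_A$ be the value of $\mu_{P_A}$ at the vertex where $A$ is attached. Lemma 2 gives $p_A\ge\theta\varphi(s(A))/4$ and $\mathbb EZ_{P_A}^2\le p_A/\theta$. Put $\zeta=(1-\omega)/3$. If $A,B$ are disjoint accessible clades whose probes are listed, then (5) and Lemma 4 give
$$2\varepsilon(P_A,P_B)\le6\sqrt{p_Ap_B\Lambda}/\theta+14\Lambda\le\zeta p_Ap_B,$$
provided that $C_4$ is large.

Consider forks $(P_A,P_{A'})$ and $(P_B,P_{B'})$ that lie in disjoint clades. Here $A,A'$ are attached at a vertex $y$, and $B,B'$ at a vertex $z\ne y$. Then $\rho(P_A,P_{A'})=p_Ap_{A'}$ and $\rho(P_A,P_B)=\theta_{yz}p_Ap_B$, and similarly for the other pairs. After division by $p_Ap_{A'}p_Bp_{B'}$, the left side of the test is at most $(\omega+\zeta)^2$ and the right side is at least $(1-\zeta)^2$. So these forks satisfy the inequality of the test.

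Also $\rho^-(P_A,P_{A'})\ge(1-\zeta)p_Ap_{A'}\ge\tau(s)$ whenever $s(A),s(A')\le s$. Statement (1) now follows by induction on size, and (2) and (3) follow from the same two estimates. ∎

### 3.3. Phase II: Assembling the tree

- **Step 4.** For every two $m$-disks that pass the test, record all quartets $xx'|yy'$ with $x,x'$ in the support of one and $y,y'$ in the support of the other.
- **Step 5.** Close the recorded set under the dyadic rules (Dekker, 1986), which hold for any five leaves of a tree:
$$12|34,\ 13|45\ \Rightarrow\ 12|35,\ 12|45,\ 23|45;\qquad 12|34,\ 12|35\ \Rightarrow\ 12|45.$$
Call the result $\mathcal Q$.
- **Step 6.** Start with the leaves as clusters. Clusters $X,Y$ are **admissible** if some $m$-disk has one probe supported in each, and $\mathcal Q$ contains no quartet $xu|yv$ with $x\in X$, $y\in Y$, and $u,v\notin X\cup Y$. While an admissible pair exists, merge one with smallest union.
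- **Step 7.** Return a binary tree containing the bipartition of every cluster that was formed.

The clusters are nested or disjoint, so Step 7 is possible. On $\mathcal E$, every quartet in $\mathcal Q$ is correct by Lemma 5. The running time is polynomial in $n$, $k$, and $e^m$.

The next lemma is the closure theorem of Erdős *et al.* (1999a), with a more general choice of representatives.

**Lemma 7.** *Assign a leaf $r(A)$ to each clade of a binary tree, so that each leaf represents itself and each other clade has the representative of one of its children. Suppose that a dyadically closed set contains $r(A)r(A')|r(B)r(B')$ for the four clades around every internal edge. Then it contains all quartets of the tree.*

**Proof.** We use induction on the number of leaves, the case of four being immediate. Let $\{x,y\}$ be a cherry with representative $x$. Replacing the cherry by $x$ preserves the hypothesis, so all quartets that avoid $y$ are present.

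The edge of the cherry supplies $xy|u_0u_1$, where $u_0,u_1$ represent the other two clades around it. If $u\ne u_0$ is in the clade of $u_0$, then $xu_1|u_0u$ is present, and the first rule gives $xy|u_0u$ and $xy|u_1u$. The clade of $u_1$ is treated symmetrically. The second rule now gives every $xy|uv$. Finally, $xy|uv$ and $xu|vw$ give $yu|vw$ by the first rule. ∎

Call an internal vertex **good** if the three clades attached at it are accessible, and **bad** otherwise. Write $R=R(m)$.

**Lemma 8.** *Assume $\mathcal E$ and the bound on $k$ in Lemma 6. Let $A$ be a clade with $|A|\ge2$. Suppose that all internal vertices in $A$ or within $R$ edges of $A$ are good, and that the component $\Gamma$ of good vertices containing them satisfies $|\Gamma|+2\ge2|A|$. Then the leaf set of $A$ is formed as a cluster.*

**Proof.** Let $U$ be the set of representatives of the $|\Gamma|+2$ components of $T-\Gamma$. It includes every leaf adjacent to $\Gamma$. By Lemma 6, the restriction of $T$ to $U$ satisfies the hypothesis of Lemma 7. So $\mathcal Q$ contains all true quartets on $U$.

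We claim that, until $A$ is formed, every cluster meeting $A$ is a subclade of $A$. While the claim holds and $A$ is not formed, two of these clusters are siblings in $A$. They are admissible, by Lemma 6 and the correctness of $\mathcal Q$. Hence Step 6 continues, and its next merge has union of size at most $|A|$. Suppose that it merges $X\subsetneq A$ with a cluster $Y$ other than the sibling of $X$. There are two cases.

*Case 1: $Y\subset A$.* One of the two, say $X$, is not a child of their lowest common ancestor. Take $x\in X$, $y\in Y$, a leaf $u$ in the sibling of $X$, and $v\in U\setminus A$.

*Case 2: $Y$ is disjoint from $A$.* By Lemma 5, some $x\in X$ and $y\in Y$ are within $R$ edges of each other, so $y\in U$. Take a leaf $u\in A\setminus X$ and $v\in U\setminus(A\cup Y)$. Such a $v$ exists because $|Y|<|A|$.

In both cases $xu|yv$ is a true quartet on $U$ with $u,v\notin X\cup Y$. This contradicts admissibility. The claim is therefore preserved, and $A$ is eventually formed. ∎

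### 3.4. Performance guarantees

We begin with a guarantee for an arbitrary fixed tree. Let $\mathcal B$ be the set of bad vertices, and let $N(t)$ be the number of clades with $t<|A|\le n/2$.

**Theorem 2.** *Let $T$ be any Jukes–Cantor tree with lengths in $[f,g]$, where $g\ge g^*$, and let $k\ge C_4(\ln n+m)/\varphi(m)^2$. With probability at least $1-n^{-2}$, the method returns $T$ if $\mathcal B=\emptyset$, and in general, for every $t\ge1$, it has at most*
$$N(t)+C(t+2^{R})|\mathcal B|$$
*false negatives.*

**Proof.** Assume $\mathcal E$, and represent each internal edge by a clade with $|A|\le n/2$. If $\mathcal B=\emptyset$, then $|\Gamma|+2=n$, and Lemma 8 applies to all these clades.

Otherwise, by Lemma 8, a missed clade with $|A|\le t$ falls into one of three classes.

1. It contains a bad vertex. Clades with at most $n/2$ leaves that share an internal vertex are nested, so there are at most $t|\mathcal B|$ of these.
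2. Its root is within $R$ edges of a bad vertex. There are at most $C2^R|\mathcal B|$ of these.
3. Its root lies in a good component with fewer than $2t$ vertices. Every good component is adjacent to a bad vertex, so there are at most $3|\mathcal B|$ components and at most $Ct|\mathcal B|$ such clades. ∎

To study a random tree, take a uniform plane rooted binary tree with $n$ leaves, label the leaves uniformly, and suppress the root. This yields a uniform $T$. Moreover, the left subtree of the root is a uniformly chosen clade of $T$. The number of plane trees is the Catalan number $\mathrm{Cat}_{n-1}$.

**Lemma 9.** *For uniform $T$ and $m\le n/4$, we have $\mathbb E|\mathcal B|\le Cne^{-c_3m}$ and $\mathbb EN(t)\le Cn/\sqrt t$.*

**Proof.** The left subtree has $j$ leaves with probability $\mathrm{Cat}_{j-1}\mathrm{Cat}_{n-j-1}/\mathrm{Cat}_{n-1}$, which is $O(j^{-3/2})$ for $j\le n/2$. There are $2(2n-3)$ clades, so the second bound follows.

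For the first bound, define the *core* of a clade $A$ that is not a leaf. Start with its root. Whenever both children of a core vertex are internal, add both to the core. A subclade with a leaf child has $s\le2^\beta$, and always $s\le s_1+s_2$. Hence $s(A)$ is at most $2^\beta$ times the size of the core.

Suppose that $s(A)>m$, and put $i=\lfloor m/2^\beta\rfloor$. Explore the core one vertex at a time, inspecting both of its children. The exploration lasts more than $i$ steps, so at least $i/2$ of the first $i$ steps find two internal children. If each inspection were a fair coin toss, this would have probability at most $e^{-i/8}$ by Hoeffding's inequality.

To compare with coin tosses, suppose that we have inspected $j\le n$ vertices of the plane tree from the top down. Suppose that we have found $l$ leaves, and that $q\le j+1$ subtrees remain uninspected. By the standard count of plane forests, a given outcome has probability
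$$\frac{q}{2n-1-j}\binom{2n-1-j}{n-l}\Big/\mathrm{Cat}_{n-1}\le C(j+1)2^{-j}.$$
Here $j=2i+2$. So a uniform clade is inaccessible with probability at most $C(i+1)e^{-i/8}\le Ce^{-c_3m}$. Finally, $|\mathcal B|$ is at most the number of inaccessible clades. ∎

**Proof of Theorem 1(1).** Let $C_5=2/c_3$. Run the method with the largest $m\le C_5\ln n$ that satisfies the hypothesis of Theorem 2. The running time is then polynomial. By the definition of $\varphi$,
$$m\ge\big\lfloor\min\{\Phi(cL)/3,\ C_5\ln n\}\big\rfloor.$$
If no positive $m$ qualifies, then $L$ is bounded and the claim is trivial.

Apply Theorem 2 with $t=e^{c_3m/2}$. Since $2^R\le\exp(C\ell(m)^2)$, Lemma 9 bounds the expected FN rate by
$$Ce^{-c_3m/4}+n^{-2}\le Ce^{-cm}.$$
If $m=\lfloor C_5\ln n\rfloor$, then $\mathbb P(\mathcal B\ne\emptyset)=O(1/n)$, which gives exact recovery. ∎

Inputs with $k\ge n^C$, for a large enough $C$, can be passed to the Short Quartet Method of Erdős *et al.* (1999a). This makes the method fast converging on all trees and preserves Theorem 1.

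## 4. LOWER BOUNDS

In this section every edge has length $g$. Let $I_h$ be the value of $I$ for the root of a complete binary tree of height $h$, given its leaves. We use the following computer-assisted result.

**Theorem 3** (OpenAI, 2026a, moment recursion for the binary tree). *If $2\theta^2\le1$, then $I_0=3$ and $I_{h+1}\le2\theta^2I_h-(\theta^2I_h)^3/500$.*

For $g>g^*$ this gives $I_h^2\le9\cdot2^{-\gamma h}$. For $g=g^*$ it gives $I_{h+1}^{-2}\ge I_h^{-2}+1/2000$, and so $I_h^2\le2000/h$. In either case there is an $h\ge1$ with
$$LI_h^2\le\tfrac1{10}\qquad\text{and}\qquad 2^{h+1}\le4\Phi(20000L).\tag{8}$$

The idea is that a random tree contains many small subtrees whose points of attachment are hidden deep inside it. No method can tell which subtree belongs at which point.

**Proof of Theorem 1(2).** Take $h$ as in (8). Join the roots of two complete binary trees of height $h$ by an edge. Delete one leaf $w$ and root the result at the neighbor of $w$. Fix a plane embedding, and call this rooted tree $H$. It has $t=2^{h+1}-1$ leaves, and the hypothesis allows us to assume $t\le\frac14\ln n$. The half that did not contain $w$ is the *block* of $H$.

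*There are many copies of $H$.* Let $M$ count the vertices of the random plane tree whose subtree is $H$. Distinct copies are disjoint. Replacing one or two copies by marked leaves gives
$$\mathbb EM=\frac{(n-t+1)\mathrm{Cat}_{n-t}}{\mathrm{Cat}_{n-1}},\qquad \mathbb EM(M-1)=\frac{(n-2t+2)(n-2t+1)\mathrm{Cat}_{n-2t+1}}{\mathrm{Cat}_{n-1}}.$$
These equal $n4^{1-t}$ and its square, up to factors $1+O(t/n)$. By Chebyshev's inequality, $M\ge n4^{-t}\ge\sqrt n$ with probability $1-o(1)$. Condition on a plane tree with this property.

*Reduction to guessing a permutation.* Reveal the plane tree, all labels outside the blocks, and the unordered collection of the $M$ ordered label lists inside the blocks. The assignment $\pi$ of lists to blocks is still a uniform permutation. Also reveal, at every site, the states of all vertices outside the copies. These include the neighbor $w_i$ of copy $i$, which plays the role of $w$.

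Let $D_i$ be the label set of the sibling of block $i$. The union of $D_i$ with list $\pi(i)$ is one side of an internal edge of $T$. For a fixed $i$, the bipartitions obtained from two different lists are incompatible. An output tree therefore determines at most one guess for each $\pi(i)$, and every wrong or absent guess gives a distinct false negative.

*The data say little about $\pi$.* Let $\mathbb P_\pi$ be the law of the observations. Let $\mathbb P_0$ be the law under which the blocks keep their marginal distributions but are independent of each other and of everything else. It does not depend on $\pi$.

At a given site, let $b_i$ be the posterior vector of the root of block $i$ given its leaves. Let $a_i$ be that of the root of the other half, given its leaves and $w_i$. Then $d\mathbb P_\pi/d\mathbb P_0$ is the product of $1+\theta\,a_i\cdot b_i$ over all copies and sites.

Under $\mathbb P_0$, these factors are independent given the states outside the copies. We have $\mathbb Eb_i=0$ and $\mathbb Eb_ib_i^{\mathsf T}=(I_h/3)\,\mathrm{Id}$. By symmetry, $\mathbb E[|a_i|^2\mid S_{w_i}]=I_h$. Each factor thus has conditional second moment $1+\theta^2I_h^2/3$. By (8),
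$$\mathbb E_0\big(d\mathbb P_\pi/d\mathbb P_0\big)^2\le\exp(kMI_h^2)\le\exp\big(\tfrac1{10}M\ln n\big).$$

Under $\mathbb P_0$ the guesses are independent of $\pi$. With $j=\lceil M/2\rceil$, the chance that at least $j$ of them are right is at most
$$\binom Mj\frac{(M-j)!}{M!}=\frac1{j!}\le\exp\big(-\tfrac15M\ln n\big).$$
By the Cauchy–Schwarz inequality, the chance of this event under the true law is at most $\exp(-\frac1{20}M\ln n)$.

So with probability $1-o(1)$ there are at least $M/2\ge n4^{-t}/2$ false negatives. The bound on $t$ in (8) completes the proof. ∎

Corollary 1 follows by solving $\Phi(\Theta(L))=\Theta(\ln n)$ for $L$ in the two parts of Theorem 1.

## 5. RELATED WORK

The closest earlier results are the polylogarithmic bounds of Erdős *et al.* (1999a,b) and Huson *et al.* (1999). Our Phase II uses the dyadic closure of the first paper, and its merging rule adapts the antiwitnesses of the second. Mossel (2007) and Daskalakis *et al.* (2011b) obtain partial reconstructions from short sequences. Their guarantees concern forests on subsets of the leaves, while a false negative is defined by a bipartition of all the leaves.

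The use of estimated ancestral states is due to Mossel (2004). Daskalakis *et al.* (2011a) extended it to general topologies with discretized lengths, and used quartet tests to detect overlapping subtrees. The test in Definition 5 follows that idea. See also Roch (2010) and Mihaescu *et al.* (2013). These methods maintain a single growing forest, whereas ours keeps every local estimator that passes the test.

Rearranging subtrees whose roots cannot be estimated is the idea behind the polynomial worst-case lower bounds of Mossel (2003, 2004) and Mossel *et al.* (2011). Section 4 applies it to small subtrees of a random tree.

The special role of four states was analyzed by Sly (2011) and Mossel *et al.* (2025). OpenAI (2026a) proved that the Kesten–Stigum bound is exact for this model on regular trees. OpenAI (2026b) gave a capacity criterion on general bounded-degree trees, which is closely related to the critical case of Lemma 2. Our upper bounds use neither preprint, and our lower bounds use only Theorem 3.

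Several problems remain open. The constants in the exponents of Theorem 1 do not match. The degree of our running time depends on $f$ and $g$ and is large, so the method is not proposed for practical use. Finally, the term $m$ in the hypothesis of Theorem 2 is harmless only when probes have logarithmic size. Removing it would be a step toward the corresponding critical bound for every tree, which we expect to be of order $\log^2n$.
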